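# A short convergence proof for a four-step iteration on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khan, Abbas and Ciobanescu proved that a four-step iteration converges to a common fixed point of two nonexpansive self-mappings of a closed convex subset of a finite-dimensional Hadamard manifold. They assume that such a point exists and that the three control sequences stay away from 0 and 1. We give a short, self-contained proof that uses one convergent subsequence and the strict convexity of the squared distance. It also needs less of the parameters: $\{a_n\}$ may be any sequence in $[0,1]$, and the pairs $(b_n,c_n)\in[0,1]^2$ need only have a cluster point in $(0,1)^2$.

**Key Words:** Hadamard manifold, Nonexpansive mapping, Common fixed point, Strict convexity.

**2010 Mathematics Subject Classification:** Primary 47H10; Secondary 47H09, 58C30.

## 1 Introduction

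Let $C$ be a nonempty, closed, geodesically convex subset of a finite-dimensional Hadamard manifold $M$, and let $S,T:C\to C$ be nonexpansive. The common fixed point problem reads:

$$\text{Find } x\in C \text{ such that } Sx=Tx=x. \tag{1}$$

Convex feasibility problems and systems of monotone inclusions take this form when $S$ and $T$ are projections or resolvents.

For a single mapping, Li *et al.* [10] carried Mann's iteration over to Hadamard manifolds. Khammahawong *et al.* [6] later treated common fixed points by a three-step method. Khan *et al.* [7] then proposed the following scheme for (1), starting from $x_0\in C$:

$$\begin{cases}
w_n=T[\exp_{x_n}c_n\exp_{x_n}^{-1}Tx_n]\\
z_n=T[\exp_{w_n}b_n\exp_{w_n}^{-1}Sw_n]\\
y_n=S[\exp_{z_n}a_n\exp_{z_n}^{-1}Tz_n]\\
x_{n+1}=Sy_n.
\end{cases} \tag{2}$$

Their main result [7, Theorem 2] says that $\{x_n\}$ converges to a solution of (1) if a solution exists and each of $\{a_n\},\{b_n\},\{c_n\}$ lies in a compact subinterval of $(0,1)$. The proof uses three comparison triangles and three telescoping sums to show that $d(z_n,Tz_n)$, $d(w_n,Sw_n)$ and $d(x_n,Tx_n)$ tend to zero. It then transfers the second of these limits from $w_n$ to $x_n$ and concludes with a lemma on Fejér monotone sequences.

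A more abstract approach goes back to the strongly nonexpansive mappings of Bruck and Reich [2]. In Hadamard spaces, Khatibzadeh and Mohebbi [8] proved a convergence theorem for strongly quasi-nonexpansive sequences of mappings under a demiclosedness condition, and Worapitpong *et al.* [14] studied compositions of strongly quasi-nonexpansive mappings. To treat (2) in this way, one must verify both properties for the composite mappings, which change with $n$. This again requires showing that displacements tend to zero.

The purpose of this paper is to prove the theorem of [7] without estimating any displacement. We pass to a cluster point first. At that point, the inequalities expressing that the iterates do not move away from a solution become equalities, and strict convexity forces the point to be fixed by $T$ and then by $S$.

The idea of arguing at a cluster point is classical. Edelstein [4] used it for Krasnoselskii's iteration in strictly convex Banach spaces, and it also underlies the work of Diaz and Metcalf [3] and that of Elsner *et al.* [5] on paracontractions. Takahashi and Tamura [13] considered two mappings with variable coefficients in strictly convex Banach spaces. Equality in a chain of distance inequalities is likewise the usual way to identify the fixed points of a composition; see [9, Lemma 7] and [14, Lemma 3.3]. Our contribution is the resulting proof for (2), together with the weaker hypothesis on the parameters that it allows.

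## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature, with distance $d$. A set $C\subset M$ is *geodesically convex* if it contains the geodesic segment between any two of its points. A mapping $U:C\to C$ is *nonexpansive* if $d(Ux,Uy)\le d(x,y)$ for all $x,y\in C$. Its fixed point set is denoted by $\operatorname{Fix}(U)$.

The convergence proof relies on two textbook facts. The first combines the Hopf–Rinow and Cartan–Hadamard theorems.

**Proposition 1.** [12] *Closed bounded subsets of $M$ are compact. Each $\exp_x:T_xM\to M$ is a diffeomorphism, and $t\mapsto\exp_x(t\exp_x^{-1}y)$, $t\in[0,1]$, is the unique geodesic from $x$ to $y$. Its length is $d(x,y)$.*

It follows that $(x,v)\mapsto(x,\exp_xv)$ is a bijective local diffeomorphism from $TM$ to $M\times M$. Hence $\exp_x^{-1}y$ is smooth in $(x,y)$.

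The second fact is the formula for the second variation of energy. We choose the sign of the curvature tensor so that $\langle R(u,v)v,u\rangle\le0$ on $M$.

**Proposition 2.** [12] *Let $\sigma:[0,1]^2\to M$ be smooth, with every curve $s\mapsto\sigma(s,t)$ a geodesic. Put $V=\partial_s\sigma$, $J=\partial_t\sigma$ and $E(t)=\frac12\int_0^1\|V\|^2\,ds$. Then*

$$E''(t)=\int_0^1\big(\|\nabla_sJ\|^2-\langle R(J,V)V,J\rangle\big)\,ds+\big[\langle\nabla_tJ,V\rangle\big]_{s=0}^{s=1}.$$

The following consequence is well known. We include its standard proof.

**Lemma 1.** *If $q\in M$ and $\gamma:[0,1]\to M$ is a nonconstant geodesic, then $t\mapsto d^2(\gamma(t),q)$ is strictly convex.*

*Proof.* Take $\sigma(s,t)=\exp_q(s\exp_q^{-1}\gamma(t))$, so that $E(t)=\frac12d^2(\gamma(t),q)$. The boundary terms in Proposition 2 vanish, because $\sigma(0,\cdot)\equiv q$ and $\sigma(1,\cdot)=\gamma$ are geodesics. Thus $E''(t)\ge\int_0^1\|\nabla_sJ\|^2\,ds$. This integral is positive, since a field with $J(0,t)=0$ and $J(1,t)=\gamma'(t)\ne0$ cannot be parallel in $s$. $\square$

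## 3 Main results

Let $C\subset M$ be nonempty, closed and geodesically convex. For a nonexpansive mapping $U:C\to C$ and $t\in[0,1]$, write

$$U_tx=\exp_x(t\exp_x^{-1}Ux)\in C.$$

This point depends continuously on $(t,x)$, and $U_tx=x$ whenever $Ux=x$. In this notation, Algorithm (2) becomes

$$x_{n+1}=S\,S\,T_{a_n}\,T\,S_{b_n}\,T\,T_{c_n}\,x_n. \tag{3}$$

**Lemma 2.** *Let $U:C\to C$ be nonexpansive, $q\in\operatorname{Fix}(U)$, $x\in C$ and $t\in[0,1]$. Then $d(U_tx,q)\le d(x,q)$. If equality holds and $0<t<1$, then $Ux=x$.*

*Proof.* We may assume $Ux\ne x$. By Lemma 1, $f(t)=d^2(U_tx,q)$ is strictly convex. Also $f(1)=d^2(Ux,Uq)\le f(0)$. Hence $f(t)<f(0)$ for $0<t<1$. $\square$

We can now prove the convergence theorem.

**Theorem 1.** *Let $C$ be a nonempty, closed, geodesically convex subset of a finite-dimensional Hadamard manifold, and let $S,T:C\to C$ be nonexpansive with $F=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\neq\emptyset$. Let $\{a_n\},\{b_n\},\{c_n\}\subset[0,1]$, and suppose that $\{(b_n,c_n)\}$ has a cluster point in $(0,1)^2$. Then, for every $x_0\in C$, the sequence $\{x_n\}$ given by (2) converges to a point of $F$.*

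*Proof.* Let $q\in F$. By nonexpansiveness and Lemma 2, no factor in (3) increases the distance to $q$. Hence

$$d(x_{n+1},q)\le d(S_{b_n}TT_{c_n}x_n,q)\le d(x_n,q). \tag{4}$$

So $d(x_n,q)$ decreases to a limit $r$, and $\{x_n\}$ is bounded. Choose a subsequence along which $(x_n,b_n,c_n)\to(p,b,c)$, with $p\in C$ and $b,c\in(0,1)$. Both ends of (4) tend to $r=d(p,q)$. Passing to the limit along the subsequence gives the equality in

$$d(p,q)=d(S_bTT_cp,q)\le d(T_cp,q)\le d(p,q). \tag{5}$$

Thus $d(T_cp,q)=d(p,q)$, and Lemma 2 yields $Tp=p$. Then $TT_cp=p$, so the equality in (5) reads $d(p,q)=d(S_bp,q)$, and Lemma 2 yields $Sp=p$.

Therefore $p\in F$, and (4) holds with $p$ in place of $q$. The sequence $d(x_n,p)$ is then nonincreasing and has a subsequence tending to $0$. Hence $x_n\to p$. $\square$

**Remark 1.** Theorem 1 contains [7, Theorem 2]. Under the hypotheses of that theorem, the pairs $(b_n,c_n)$ lie in a compact rectangle inside $(0,1)^2$, so they have a cluster point there.

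**Remark 2.** Nonexpansiveness was used only through continuity and the inequality $d(Ux,q)\le d(x,q)$ for $q\in\operatorname{Fix}(U)$. The same proof therefore covers continuous quasi-nonexpansive mappings $S$ and $T$.

**Remark 3.** If $S=T$, it suffices that $\{c_n\}$ have a cluster point in $(0,1)$. Indeed, (5) holds for any limit $b\in[0,1]$ and already gives $Tp=p$. This covers the parameters of [7, Example 1], where $c_n\to1/7$ but $b_n\to0$.

For two different mappings, neither $\{b_n\}$ nor $\{c_n\}$ can be left unrestricted in Theorem 1.

**Example 1.** Let $M=C=\mathbb R$, $x_0=1$ and $\varepsilon_n=2^{-n-3}$ for $n\ge0$. Note that $\prod_n(1-2\varepsilon_n)\ge1-2\sum_n\varepsilon_n=\frac12$.

- If $Tx=x$, $Sx=-x$ and $b_n=\varepsilon_n$, then $x_{n+1}=(1-2\varepsilon_n)x_n$. So $x_n\ge\frac12$, whatever $a_n$ and $c_n$ are.
- If $Sx=x$, $Tx=-x$ and $a_n=c_n=\varepsilon_n$, then $x_{n+1}=(1-2\varepsilon_n)^2x_n$. So $x_n\ge\frac14$, whatever $b_n$ is.

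In both cases $F=\{0\}$, and $\{x_n\}$ does not converge to $0$.

We end with the two applications considered in [7], now under the weaker condition on the parameters. For a multivalued vector field $A$ on $M$ and $\lambda>0$, the resolvent is $J^A_\lambda(x)=\{y\in M: x\in\exp_y(\lambda A(y))\}$. If $A$ is monotone, then $J_\lambda^A$ is single-valued and nonexpansive on its domain, and $\operatorname{Fix}(J^A_\lambda)=A^{-1}(\mathbf 0)$ [11].

**Corollary 1.** *Let $A,B$ be monotone vector fields on $M$ with a common zero, and let $\lambda,\mu>0$ be such that $T=J^A_\lambda$ and $S=J^B_\mu$ are defined on all of $M$. If the parameters are as in Theorem 1, then the sequence (2) converges to a point of $A^{-1}(\mathbf 0)\cap B^{-1}(\mathbf 0)$ for every $x_0\in M$.*

*Proof.* Apply Theorem 1 with $C=M$. $\square$

The nearest point projection $P_K$ onto a nonempty, closed, geodesically convex set $K\subset M$ is nonexpansive, and its fixed point set is $K$ [1, Proposition II.2.4].

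**Corollary 2.** *Let $C_1,C_2\subset M$ be closed and geodesically convex with $C_1\cap C_2\neq\emptyset$, and take $T=P_{C_1}$ and $S=P_{C_2}$. If the parameters are as in Theorem 1, then the sequence (2) converges to a point of $C_1\cap C_2$ for every $x_0\in M$.*

*Proof.* Apply Theorem 1 with $C=M$. $\square$

## 4 Conclusions

The convergence theorem of [7] follows from the equality case of a single distance inequality, examined at a cluster point. The argument needs no comparison triangles, summations or asymptotic regularity. It places no condition on $\{a_n\}\subset[0,1]$ and asks only that $\{(b_n,c_n)\}$ have a cluster point in the open unit square. It depends on the compactness of closed bounded sets, and so on finite dimension, and it gives no rate of convergence.

## References

[1] M.R. Bridson, A. Haefliger, *Metric Spaces of Non-positive Curvature*, Springer, Berlin, 1999.

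[2] R.E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.* **3** (1977), 459–470.

[3] J.B. Diaz, F.T. Metcalf, On the set of subsequential limit points of successive approximations, *Trans. Amer. Math. Soc.* **135** (1969), 459–485.

[4] M. Edelstein, A remark on a theorem of M. A. Krasnoselski, *Amer. Math. Monthly* **73** (1966), 509–510.

[5] L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, *Numer. Math.* **62** (1992), 305–319.

[6] K. Khammahawong, P. Chaipunya, K. Sombut, Approximating common fixed points of nonexpansive mappings on Hadamard manifolds with applications, *Mathematics* **10** (2022), 4080.

[7] M. Khan, M. Abbas, C. Ciobanescu, Convergence analysis of an iterative algorithm for generalized nonexpansive mappings in Hadamard manifolds, accepted for publication, 2026.

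[8] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979.

[9] F. Lauster, D.R. Luke, Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond, arXiv:2105.05691.

[10] C. Li, G. López, V. Martín-Márquez, Iterative algorithms for nonexpansive mappings on Hadamard manifolds, *Taiwanese J. Math.* **14** (2010), 541–559.

[11] C. Li, G. López, V. Martín-Márquez, J.H. Wang, Resolvents of set-valued monotone vector fields in Hadamard manifolds, *Set-Valued Var. Anal.* **19** (2011), 361–383.

[12] T. Sakai, *Riemannian Geometry*, American Mathematical Society, Providence, RI, 1996.

[13] W. Takahashi, T. Tamura, Convergence theorems for a pair of nonexpansive mappings, *J. Convex Anal.* **5** (1998), 45–56.

[14] W. Worapitpong, P. Chaipunya, P. Kumam, S. Termkaew, A product of strongly quasi-nonexpansive mappings in Hadamard spaces, arXiv:2504.21402.
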